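\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\st}{\mathrm{st}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Bounds on the Cost of Replacing Mixed Derivatives
in the Symplectic Gradient Adjustment Method}
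\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how many evaluations of the game gradient are needed to
keep pace with the symplectic gradient adjustment (SGA) method, which is the aim
of the low-rank SGA (LRSGA) method. We consider quadratic two-player games of
unrestricted dimension and a large ratio $\theta$ of adjustment parameter to
stepsize. Suppose that the SGA iteration matrix has norm at most a fixed
$q\in[1/2,1)$, and let $\delta=\sqrt{1-q^2}$. In the worst case and at high
accuracy, the best method using only the game gradient needs
$\Theta(\log\theta)$ evaluations per SGA step for stable Nash equilibria, and
$\Theta(\delta^{1/3}e^{\pi^2/(4\delta)}\log\theta)$ for general ones. Without
contractivity, there are strongly monotone games that SGA solves exactly in two
steps, but that require $\Omega(\sqrt\theta\log(1/\eps))$ evaluations for
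accuracy $\eps$. This order is attained as $\eps\to0$. The lower bounds hold for
randomized methods, and so cover LRSGA with any initial matrices chosen
independently of the game.
\end{abstract}

\noindent\textbf{MSC (2020):} 65Y20, 91A10, 65F10, 90C53, 30C85

\section{Introduction}

Models trained with several competing losses lead to Nash equilibrium (NE)
problems, in which one player minimizes $f(x,y)$ over $x\in\R^m$ while the other
minimizes $g(x,y)$ over $y\in\R^n$. Let $w=(x,y)$, let
$F=(\partial_xf,\partial_yg)$ be the game gradient, and split the game Hessian
$H=DF$ into its symmetric and antisymmetric parts, $H=S+A$. The symplectic
gradient adjustment (SGA) method \cite{Balduzzi,Letcher} is the iteration
\begin{equation}\label{sga}
w_{k+1}=w_k-\eta\,(I-\tau A(w_k))\,F(w_k),\qquad \eta,\tau>0 .
\end{equation}
The matrix $A$ consists of mixed second derivatives. To avoid computing them,
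Vater, Foglia, Colao and Borz\`i \cite{VFCB} proposed the low-rank SGA (LRSGA)
method, which approximates $A$ by secant updates built from values of $F$.
Versions for several players and with limited memory followed
\cite{Multi,LM}.

The convergence theorem for LRSGA \cite[Theorem~5.4]{VFCB} has three main
hypotheses: the equilibrium $w_*$ is stable, the matrix
\[
T=I-\eta\,(I-\tau A(w_*))\,H(w_*)
\]
has norm less than one, and the initial secant matrices are accurate. Its proof
then gives, locally, any linear rate larger than $\|T\|$. The third hypothesis
supplies second-order information in advance, and the experiments in
\cite{VFCB} also use random initial matrices. We ask whether the speed of SGA
can be retained without this information, by LRSGA or by any other method that
only evaluates $F$.

The following losses show what can be lost:
\[
f(x,y)=\tfrac14x^2+\tfrac12xy,\qquad g(x,y)=\tfrac12y^2 .
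\]
With $\eta=1$ and $\tau=4$, SGA moves from $(1,0)$ to $(1/2,-1/2)$ and then to
the equilibrium $(0,0)$. Its first step leaves the line $y=0$ by using the
coefficient of $xy$, which the values of $F$ on that line do not reveal. In two
variables one more evaluation finds this coefficient. In high dimension there is
no such remedy.

We answer the question for quadratic games, with and without each of the other
two hypotheses. Set $\theta=\tau/\eta$ and $\delta=\sqrt{1-q^2}$. Cost is
measured in the worst case over all dimensions, as the required accuracy $\eps$
tends to zero.
\begin{enumerate}
\item For stable games with $\|T\|\le q$, where $q\in[1/2,1)$ is fixed and
$\theta$ is large, matching one SGA step costs $\Theta(\log\theta)$ evaluations
of $F$ (Corollary~\ref{cor:overhead}). Hence no dimension-independent rate that
depends only on $\|T\|$ survives the removal of the third hypothesis.
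\item If stability is dropped, the cost per step becomes
$\Theta(\delta^{1/3}e^{\pi^2/(4\delta)}\log\theta)$. The exponential gap is
already present at constant accuracy, for small $\delta$ and
$\theta\ge\delta^{-6}$ (Corollary~\ref{cor:exp}).
\item For stable games with $T^2=0$ and $\theta\ge400$, SGA terminates in two
steps, whereas the optimal number of evaluations is
$\Theta(\sqrt\theta\log(1/\eps))$ (Theorem~\ref{thm:two}).
\item If we only require $\|T^2\|\le1/2$, with $\theta\ge400$, then no
dimension-independent number of evaluations suffices
(Theorem~\ref{thm:circle}).
\end{enumerate}

Lower bounds for games with prescribed conditioning or spectrum are given in
\cite{Ibrahim,Azizian}. For linear systems, the value of products with the
transpose is classical in Krylov theory \cite{NRT}, and it was established
against randomized methods in \cite{DEM}. The closest work is that of Chen,
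Epperly, Mahoney, Meyer and Urschel \cite{Chen}. They relate the transpose-free
complexity of normal systems to a Green function of the spectral set, and
estimate it for spectra that avoid a sector. For symmetric systems with
separated eigenvalue clusters, a logarithm of the separation appears in the
bounds of Kelner et al.\ \cite{Kelner}, and we borrow their idea of alternating
large and small steps.

These results do not compare any method with SGA, and they do not apply directly
here. Our classes are defined by a nonlinear condition on $H$ and $H^T$, and they
contain matrices that are not diagonalizable. Moreover, a method knows which
variables belong to which player, and so has more than a Krylov space at its
disposal. For instance, in a quadratic zero-sum game it can compute $AF$ from
values of $F$. The new ingredients are the identification of the spectra on
which SGA contracts, the estimate of the corresponding Green function up to
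constants, and the construction and analysis of games with two-step termination.

Section~\ref{sec:games} defines the classes of games and the cost.
Section~\ref{sec:poly} reduces both kinds of bounds to polynomial approximation.
The contractive case is analyzed in Section~\ref{sec:contr} and the two-step case
in Section~\ref{sec:two}. We close with conclusions and open questions.

\section{Quadratic games and their evaluation complexity}\label{sec:games}

Throughout, a \emph{game} is a pair of losses
\[
f=\tfrac12x^TPx+x^TMy-b_1^Tx,\qquad g=\tfrac12y^TQy+y^TNx-b_2^Ty,
\]
with $P,Q$ symmetric positive definite, such that
\[
F(w)=Hw-b,\qquad H=\begin{pmatrix}P&M\\N&Q\end{pmatrix},
\]
has an invertible Hessian $H$. Its unique NE is $w_*=H^{-1}b$. As in
\cite{Letcher,VFCB}, the game is \emph{stable} if $S\succeq0$. It is
\emph{strongly monotone} if $S\succ0$. The SGA errors satisfy
$w_{k+1}-w_*=T(w_k-w_*)$. Norms are Euclidean or spectral.

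After multiplying both losses by $\sqrt{\eta\tau}$, we may and do assume that
\[
\eta=h,\qquad \tau=1/h,\qquad h:=\theta^{-1/2},\qquad\text{so that}\qquad
T=I-(hI-A)H .
\]
For given $\theta$ and $q\in(0,1)$, we consider the following classes, each
containing games of all dimensions:
\[
\begin{aligned}
\cC(q)&=\{\|T\|\le q\},& \cC_\st(q)&=\{\|T\|\le q,\ S\succeq0\},\\
\cT&=\{\|T^2\|\le1/2\},& \cT_\st&=\{T^2=0,\ S\succeq0\}.
\end{aligned}
\]
They are closed under direct sums and under orthogonal changes of each player's
variables. All of them contain the games with $H=h^{-1}I$, for which $T=0$.

\begin{definition}
A \emph{gradient-only method} with $k$ evaluations knows $m$, $n$ and the class.
It evaluates $F$ at $k$ points and returns a point $\hat w$. Each of these points
is an arbitrary measurable function of the previous answers and a random seed.
The initial point is $w_0=0$, and the \emph{error} is
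$\|\hat w-w_*\|/\|w_*\|$.

For a class $\mathcal X$, let $k_\eps(\mathcal X)$ be the least $k$ such that, in
every dimension, some such method has error at most $\eps$ with probability at
least $1/2$ on each game in $\mathcal X$ with $b\ne0$. A bound on
$\cost(\mathcal X)$ means that bound for both the lower and the upper limit of
$k_\eps(\mathcal X)/\log(1/\eps)$ as $\eps\to0$.
\end{definition}

On $\cC(q)$, SGA takes at most $\lceil\log(1/\eps)/\log(1/q)\rceil$ steps. Thus
$\cost\cdot\log(1/q)$ is the number of evaluations per SGA step. With exact
initial matrices, the secant corrections of LRSGA vanish on a quadratic game, and
LRSGA coincides with SGA. With initial matrices that are independent of the game,
or computed from counted evaluations of $F$, it is a gradient-only method. This
remains so for any other secant update, memory length or restart rule.

We recall some potential theory \cite{Ransford,DTT}. Let $E\subset\C$ be a finite
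union of nondegenerate continua, with connected complement. Its Green function
$G_E$, with pole at infinity and extended by zero on $E$, is continuous and
subharmonic in $\C$, and it decreases as $E$ grows. Every polynomial $R$
satisfies the Bernstein--Walsh inequality
\begin{equation}\label{bw}
|R(z)|\le e^{G_E(z)\deg R}\max_E|R| .
\end{equation}
Conversely, if $0\notin E$ and $0<t<1$, there is a nonconstant polynomial with
\begin{equation}\label{fekete}
R(0)=1,\qquad \max_E|R|<e^{-tG_E(0)\deg R}.
\end{equation}
For a real interval,
\begin{equation}\label{interval}
G_{[u,v]}(z)=\arcosh\frac{|z-u|+|z-v|}{v-u}.
\end{equation}
In particular, $G_{[-1,1]}(z)\le|z|$. We write $z=s+ia$ for complex numbers and
\[
\delta=\sqrt{1-q^2},\qquad \beta=G_{[1-q,1+q]}(0)=\arcosh(1/q)=\artanh\delta .
\]
The letters $c,C$ denote positive constants, which are absolute unless stated
otherwise.

\section{Gradient-only methods and polynomial approximation}\label{sec:poly}

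The first lemma adapts the Krylov simulation argument of \cite{Chewi,DEM}, in the
form given by Shamir \cite{Shamir}, to two players. Its deterministic part is a
resisting-oracle argument \cite{NY}.

Let $\Pi(x,y)=(x,0)$, and let $\mathcal F$ be a compact family of games $(H,b)$
with $b\neq0$ and $m=n=\ell\in\{1,2\}$. Apply to $b$ all products of $H$ and
$\Pi$ that have at most $k$ factors $H$. The resulting functions on $\mathcal F$
span a real space $\mathcal V_k$ of finite dimension $D$. Set
\[
\Delta_k=\min_{v\in\mathcal V_k}\ \max_{(H,b)\in\mathcal F}
\frac{\|v(H,b)-H^{-1}b\|}{\|H^{-1}b\|}.
\]

\begin{lemma}\label{lem:sim}
Let $\mathcal F$ be contained in one of the four classes $\mathcal X$, and
consider a gradient-only method with $k$ evaluations.
\begin{itemize}
\item[(a)] There is a game in $\mathcal X$, with $m=n=O(D(D+k))$, on which the
error is at least $\Delta_k/2$ with probability at least $7/8$. Up to orthogonal
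changes of each player's variables, its Hessian is a direct sum of Hessians from
$\mathcal F$.
\item[(b)] If the method is deterministic, there is a game in $\mathcal X$, with
$m=n\le\ell(D+1)+k+1$, on which the error is at least $\Delta_k$.
\end{itemize}
In particular, $k=k_\eps(\mathcal X)<\infty$ implies $\Delta_k\le2\eps$.
\end{lemma}

\begin{proof}
At a minimizer $v$, zero is a convex combination of the gradients of those
squared relative errors that attain the maximum. By Carath\'eodory's theorem,
$d\le D+1$ games $(H_j,b_j)$ suffice. The corresponding weighted sum of squared
relative errors is convex, so its minimum is $\Delta_k^2$. Absorbing the weights
into the $b_j$, and setting $w_j=H_j^{-1}b_j$, we obtain
\begin{equation}\label{weights}
\sum_j\|w_j\|^2=1,\qquad \sum_j\|v(H_j,b_j)-w_j\|^2\ge\Delta_k^2
\quad\text{for all }v\in\mathcal V_k .
\end{equation}

(a) Let $r=2\ell(k+1)$ and $\nu=4(r+d)$, and fix a unit vector $u\in\R^\nu$. We
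take as variables $d$ matrices $X_j\in\R^{2\ell\times\nu}$, whose first $\ell$
rows belong to the first player. Define $\bar H(X_j)_j=(H_jX_j)_j$ and
$\bar b=(b_ju^T)_j$. Let $U=\operatorname{diag}(U_1,U_2)$, where $U_1,U_2$ are
independent Haar orthogonal maps of the two players' spaces. We run the method,
with its seed fixed, on
\[
F(w)=U^T(\bar HUw-\bar b),
\]
and we treat its output as query number $k+1$.

We generate $U$ gradually. Given the values of $U_i$ on a subspace, its
restriction to the orthogonal complement is a uniformly random isometry onto the
complement of the image. First, expose $U^T$ on the two player components of
$\bar b$. At query number $t$, say $w$, draw a fresh standard Gaussian vector
$\xi_t$ of the whole space. If a player component of $w$ is not in the exposed
subspace, map its normalized orthogonal part to the normalized projection of the
same component of $\xi_t$ onto the complement of the exposed image. This has the
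correct conditional law, and it determines $Uw$. Finally, expose $U^T$ on the two
components of $\bar HUw$, which determines the answer.

Let $E_j\subset\R^\nu$ be spanned by the $r$ rows of the $j$th blocks of
$\xi_1,\dots,\xi_{k+1}$. Let $\mathcal E$ consist of all $(X_j)_j$ such that the
rows of $X_j$ lie in $E_j$. This space contains every $\xi_t$ and is invariant
under $\bar H$ and $\Pi$. By induction, the exposed image after $t$ answers lies
in
\[
\{(v(H_j,b_j)u^T)_j:\ v\in\mathcal V_t\}+\mathcal E .
\]
Hence $U\hat w$ lies in this space with $t=k$. Since $Uw_*=(w_ju^T)_j$, some
$v\in\mathcal V_k$ satisfies
\[
\|\hat w-w_*\|^2\ge\sum_j\|v(H_j,b_j)-w_j\|^2\dist(u,E_j)^2 .
\]
Each $E_j$ is a uniformly random subspace of dimension $r$. Therefore
$1-\dist(u,E_j)^2$ has a beta distribution with mean $r/\nu\le1/4$ and variance
at most $2r/\nu^2$. By Chebyshev's inequality, all these distances are at least
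$1/2$, except with probability $8rd/\nu^2\le1/8$. Now use \eqref{weights},
average over the seed, and fix a suitable $U$.

(b) Take $\nu=1$, and append $k+1$ two-variable games with Hessian $h^{-1}I$ and
zero right-hand side. Repeat the construction with $\xi_t$ equal to $(1,1)$ in
the $t$th appended block and zero elsewhere. Its components are orthogonal to the
image exposed before query $t$. Make all remaining choices in $U$ arbitrarily.
Now $\mathcal E$ can be taken to be the appended space, and \eqref{weights} gives
the claim.
\end{proof}

For upper bounds, we use the usual Cauchy integral estimate.

\begin{lemma}\label{lem:upper}
Let $K\subset\C$ be compact and symmetric about the real axis. Assume that
$(zI-H)^{-1}$ exists and is bounded on each compact subset of $\C\setminus K$,
uniformly over the games in $\mathcal X$. If a polynomial $R$ satisfies $R(0)=1$
and $\max_K|R|<e^{-t}$ with $t>0$, then $\cost(\mathcal X)\le(\deg R)/t$. This
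bound is achieved by a deterministic method.
\end{lemma}

\begin{proof}
Replacing the coefficients of $R$ by their real parts preserves the hypotheses.
Integrating over a cycle around $K$ inside $\{|R|<e^{-t}\}$ gives
$\|R(H)^j\|\le C'e^{-tj}$, where $C'$ depends neither on $j$ nor on the game.
Write $R(z)^j=1-zr(z)$. The point $\hat w=r(H)b$ satisfies
$\hat w-w_*=-R(H)^jw_*$. Since $b=-F(0)$ and $Hv=F(v)+b$, it can be computed with
$j\deg R$ evaluations.
\end{proof}

\section{Complexity analysis in the contractive case}\label{sec:contr}

On an eigenvector of a normal Hessian with eigenvalue $z=s+ia$, the matrix $T$
acts by a factor of modulus
\[
\varphi_h(z)=|1-(h-ia)z| .
\]
Expanding the square gives
\begin{equation}\label{phi}
\varphi_h(z)^2=|1-hz|^2-\psi(z),\qquad \psi(z):=a^2(2-|z|^2).
\end{equation}
The next lemma shows that $\varphi_h$ also controls Hessians that are not normal.

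\begin{lemma}\label{lem:res}
For every game in $\cC(q)$ and every $z\in\C$,
\[
\sigma_{\min}(zI-H)\ge\frac{\varphi_h(z)-q}{|z|+h+2/h}.
\]
If the game is stable, then also $\sigma_{\min}(zI-H)\ge-s$.
\end{lemma}

\begin{proof}
Let $W=hI-A$. Since $\|W^{-1}\|\le1/h$ and $\|WH\|\le2$, we have
$\|A\|\le\|H\|\le2/h$. Let $v$ be a complex unit vector and put $e=Hv-zv$. Then
$v^*Av=i\im(v^*Hv)=i(a+\im v^*e)$, and so
\[
v^*Tv=1-(h-ia)z+iz\im(v^*e)-v^*We .
\]
Thus $\varphi_h(z)\le q+(|z|+h+2/h)\|e\|$. For a stable game,
$\re v^*e=v^*Sv-s\ge-s$.
\end{proof}

Accordingly, set $K_h=\{\varphi_h\le q\}$ and
\[
L=L_\delta=\{z:\psi(z)\ge\delta^2\},\qquad L_+=L\cap\{s\ge0\},\qquad
L_0=L\cap\{s=0\}.
\]
On $L$ we have $\delta/\sqrt2<|z|<\sqrt2$. The function $\log\psi$ is concave on
each of the two open half-discs $\{|z|<\sqrt2,\ \pm a>0\}$, and $\psi(\pm i)=1$.
Hence $L$ consists of two convex sets containing $\pm i$. For small $\delta$ they
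nearly fill the disc, and the origin lies in a narrow channel between them.

\begin{theorem}\label{thm:main}
Fix $q\in(0,1)$. As $\theta\to\infty$,
\begin{gather*}
\cost(\cC(q))=(1+o(1))\,\frac{\log\theta}{2\beta\,G_L(0)},\\
(1-o(1))\,\frac{\log\theta}{\beta^2}\le\cost(\cC_\st(q))
\le(1+o(1))\,\frac{50\log\theta}{\beta\delta}.
\end{gather*}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} By Lemma~\ref{lem:res}, we can apply Lemma~\ref{lem:upper}
with $K=K_h$ for $\cC(q)$, and with $K=K_h\cap\{s\ge0\}$ for $\cC_\st(q)$. Let
$E=L$ in the first case and $E=L_+$ in the second.

By \eqref{phi}, the points of $K$ with $|z|\le2$ satisfy
$\psi(z)\ge\delta^2-4h$. They therefore lie in any given neighbourhood of $E$ for
small $h$. The points of $K$ with $|z|>2$ satisfy $|1-hz|^2+2a^2\le q^2$. For
these, $|z|\le2/h$, and $hz$ is within distance $h$ of $[1-q,1+q]$.

Fix $t\in(0,1)$. Choose $R_1$ and $R_2$, of degrees $d_1$ and $d_2$, as in
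\eqref{fekete} for $E$ and for $[1-q,1+q]$, respectively. Define
\[
R(z)=R_1(z)\,R_2(hz)^j,\qquad
j=\left\lceil\frac{d_1\log(1/h)}{t^2d_2\beta}\right\rceil .
\]
On the part of $K$ with $|z|>2$, we get $|R|=O(h^{-d_1}h^{d_1/t})\to0$. On
$|z|\le2$, we have $|R_2(hz)|^j\le(1+O(h))^j\to1$. Consequently
$\max_K|R|<e^{-td_1G_E(0)}$ for small $h$. Since $t$ is arbitrary and
$\log(1/h)=\frac12\log\theta$, the cost is at most
$(1+o(1))\log\theta/(2\beta G_E(0))$.

It remains to check that $G_{L_+}(0)\ge\delta/100$. Let $\zeta=z/\sqrt8$ and
$\chi=1-\zeta+\zeta^2$. We have $|\chi|\le1$ on the boundary of
$\{|\zeta|\le1,\ \re\zeta\ge0\}$, and hence on this half-disc. On $L_+$ we have
$\delta/4\le|\zeta|\le1/2$, so $|1-\chi|\ge\delta/8$. With
$J=\lceil48/\delta\rceil$, the polynomial $(1-\chi^J)/(J(1-\chi))$ equals one at
the origin, has degree at most $98/\delta$, and is bounded by $1/3$ on $L_+$. The
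claim follows from \eqref{bw}.

\emph{Lower bounds.} We identify each player's space $\R^2$ with $\C$. For $p>0$
and $z\in\C\setminus\{\pm p\}$, consider the game
\begin{equation}\label{family}
H_{p,z}(x,y)=(px+zy,\ zx+py),\qquad b=(1,1).
\end{equation}
In the orthogonal coordinates $(x\pm y)/\sqrt2$, its Hessian is multiplication by
$p\pm z$. Hence $\|T\|=\max\varphi_h(p\pm z)$, and the game is strongly monotone
if $p>|s|$. The equilibrium is $(1,1)/(p+z)$. An element of $\mathcal V_k$ is a
pair $(x,y)$ of polynomials in $(p,z)$ of degree at most $k$. By convexity, its
relative error is at least $|R(p,z)|$, where
\begin{equation}\label{respoly}
R=1-(p+z)\,\frac{x+y}{2},\qquad \deg R\le k+1,\qquad R(p,-p)=1 .
\end{equation}

Now let $E=L$ for $\cC(q)$ and $E=L_0$ for $\cC_\st(q)$. Fix $\gamma\in(0,q)$.
Let $E_\gamma$ be obtained by shrinking the two components of $E$ towards $\pm i$
by the factor $1-\gamma$. By concavity of $\log\psi$, we have $\psi>\delta^2$ on
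$E_\gamma$. The Green function of each shrunken component tends to zero uniformly
on the original component as $\gamma\to0$. Hence $G_{E_\gamma}(0)\to G_E(0)$ by
the maximum principle. Let $\mathcal F$ consist of the games \eqref{family} with
\[
p=h,\quad z\in E_\gamma,\qquad\text{or}\qquad
|hp-1|\le q-\gamma,\quad z\in\R,\quad |hz|\le\gamma .
\]
By \eqref{phi}, this family belongs to the required class when $h$ is small.

Let $R$ correspond to a minimizer in the definition of $\Delta_k$, so that
$|R|\le\Delta_k$ on $\mathcal F$. On the second part of $\mathcal F$, apply
\eqref{bw} and \eqref{interval} first in the variable $p$ and then in $z$. This
gives
\[
|R(h,z)|\le\Delta_k\,e^{(k+1)\beta_\gamma}\quad\text{for }|z|\le\gamma^2/h,
\qquad \beta_\gamma:=\arcosh\frac1{q-\gamma}+\gamma .
\]
The subharmonic function $(k+1)^{-1}\log(|R(h,z)|/\Delta_k)$ is thus at most
$\beta_\gamma$ on the circle $|z|=\gamma^2/h$, and it is nonpositive on
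$E_\gamma$. On that circle, $G_{E_\gamma}\ge\log(\gamma^2/(\sqrt2h))$. We compare
the two functions by the maximum principle and evaluate at $z=-h$, where $R=1$:
\[
\log\frac1{\Delta_k}\le
(k+1)\,\frac{\beta_\gamma\,G_{E_\gamma}(-h)}{\log(\gamma^2/(\sqrt2h))}.
\]
Apply Lemma~\ref{lem:sim}, and let $\eps\to0$, $h\to0$ and $\gamma\to0$, in this
order. We find that the cost is at least $(1-o(1))\log\theta/(2\beta G_E(0))$.
Finally, $L_0$ is the preimage of $[1-q,1+q]$ under $z\mapsto-z^2$, so
$G_{L_0}(0)=\beta/2$.
\end{proof}

Next, we determine $G_L(0)$ up to constants. We use the following form of
Ahlfors' estimate \cite[Theorem~IV.6.1]{GM}. Let a Jordan domain contain $0$, and
suppose that, for $0<s<r$, a vertical crosscut of length $l(s)$ at abscissa $s$
separates $0$ from a boundary set contained in $\{\re z\ge r\}$, with $l$
measurable. Then the harmonic measure of that set at $0$ is at most
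$\frac8\pi\exp(-\pi\int_0^r ds/l(s))$.

\begin{theorem}\label{thm:green}
For $0<\delta\le\sqrt3/2$,
\[
c\,\delta^{2/3}e^{-\pi^2/(4\delta)}\le G_{L_\delta}(0)\le
C\,\delta^{2/3}e^{-\pi^2/(4\delta)} .
\]
\end{theorem}

\begin{proof}
Write $G=G_{L_\delta}$, $\rho=\delta^{2/3}$ and $r^2=2-2\rho$. Since $G(0)$ is
positive and increases with $\delta$, we may assume $\rho\le1/36$.

\emph{Step 1: the maximum $G_*$ of $G$ on $\{|z|^2\le2-\rho\}$ is at most
$20\rho$.} On $\Omega_1=\{|z|^2>2-\rho\}\setminus L$, consider the bounded
positive harmonic function
\[
\mathcal P(z)=\re\frac{z^2+r^2}{z^2-r^2}
=\frac{|z|^4-r^4}{(|z|^2-r^2)^2+4r^2a^2}.
\]
At a boundary point of $\Omega_1$, the number $t=2-|z|^2$ satisfies $0<t\le\rho$
and $a^2t\le\rho^3$. The numerator is then at least $3\rho$, and the denominator
is at most $4\rho^2+8\rho^3/t\le12\rho^3/t$. Hence $\mathcal P\ge t/(4\rho^2)$.
Also $G\le G_*t/\rho$ there, because either $G=0$ or $t=\rho$. It follows that
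\[
G-\tfrac12\log(|z|^2/2)\le(G_*+\rho)\,t/\rho\le4\rho\,(G_*+\rho)\,\mathcal P
\quad\text{on }\partial\Omega_1 .
\]
The left-hand side is bounded and harmonic in $\Omega_1$, so the outer inequality
holds throughout $\Omega_1$. On the circle $|z|^2=2+38\rho$, we have
$\mathcal P\le(4+36\rho)/(40\rho)\le1/(8\rho)$, and therefore
$G\le10\rho+G_*/2$. Subharmonicity gives $G_*\le10\rho+G_*/2$.

\emph{Step 2: the upper bound.} For $|s|\le r$, let $\omega(s)$ be the smaller
positive root $a$ of $\psi(s+ia)=\delta^2$. Since
$\psi(s+i\rho)\ge\rho^3(2-\rho)>\delta^2$, this root exists and
$\omega(s)<\rho$. The channel $\Omega_2=\{|s|<r,\ |a|<\omega(s)\}$ avoids $L$ and
lies in $\{|z|^2\le2-\rho\}$. The function $G$ vanishes on its upper and lower
sides and is at most $20\rho$ on its two ends. Moreover,
\[
\frac1{\omega}=\frac{\sqrt{2-s^2-\omega^2}}{\delta}
\ge\frac{\sqrt{2-s^2}}\delta-\frac{\omega^2}{\delta\sqrt{2-s^2}}
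\ge\frac{\sqrt{2-s^2}}\delta-1 .
\]
As $\sqrt2-r\le\rho$, we have $\int_0^r\sqrt{2-s^2}\,ds\ge\pi/2-2\delta$. Hence
$\int_0^r ds/\omega\ge\pi/(2\delta)-4$. Ahlfors' estimate with $l=2\omega$,
applied to each end, gives $G(0)\le C\rho\,e^{-\pi^2/(4\delta)}$.

\emph{Step 3: the lower bound.} On the strip $|s|\le\sqrt2$, define
\[
\Phi(z)=\frac\pi{2\delta}\int_0^z\sqrt{2-\zeta^2}\,d\zeta
\]
with the principal square root. For $\re u\ge0$, we have
$\re\sqrt u\ge\max\{\sqrt{\re u},\sqrt{|u|/2},|\im\sqrt u|\}$. Integrating along
the real axis and then vertically gives
\[
|\im\Phi|\ge\frac\pi{2\delta}\max\Big\{|a|\sqrt{2-s^2},\ \frac{a^2}2\Big\},
\qquad |\re\Phi|\le\frac{\pi^2}{4\delta}+|\im\Phi| .
\]
Thus the open set $\Omega_3=\{|s|<\sqrt2,\ |\im\Phi|<\pi/2\}$ is bounded,
contains $0$ and avoids $L$. The harmonic function $\re\cosh\Phi$ equals one at
$0$ and is at most $Ce^{\pi^2/(4\delta)}$ on $\overline{\Omega_3}$. It vanishes
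on $\partial\Omega_3$, except where $|s|=\sqrt2$.

Let $z_0$ be a boundary point with $s=\sqrt2$; the other side is symmetric. On
this line $|2-z^2|\ge2|a|$, so $|\im\Phi|\ge\frac{\pi}{3\delta}|a|^{3/2}$. Hence
$|\im z_0|\le2\rho$. In the disc $|z-z_0|<\rho/30$, we then have $|a|\le3\rho$
and $2-|z|^2<\rho/10$, so this disc avoids $L$. Harnack's inequality and
$G\ge\log(|z|/\sqrt2)$ yield
\[
G(z_0)\ge\tfrac13G(z_0+\rho/60)\ge c\rho .
\]
By the maximum principle, $G\ge c\rho\,e^{-\pi^2/(4\delta)}\re\cosh\Phi$ in
$\Omega_3$. Evaluation at $0$ completes the proof.
\end{proof}

For $q\ge1/2$, the quantities $\beta$ and $\log(1/q)$ are comparable to $\delta$
and $\delta^2$. The two theorems therefore give the number of evaluations per SGA
step.

\begin{corollary}\label{cor:overhead}
For every $q\in[1/2,1)$ and all $\theta\ge\theta_0(q)$, we have, with absolute
implied constants,
\[
\cost(\cC_\st(q))\log\frac1q=\Theta(\log\theta),\qquad
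\cost(\cC(q))\log\frac1q=
\Theta\big(\delta^{1/3}e^{\pi^2/(4\delta)}\log\theta\big).
\]
\end{corollary}

\begin{remark}
The games in $\cC_\st(q)$ satisfy every hypothesis of
\cite[Theorem~5.4]{VFCB} that concerns the game. Fix any $\tilde q<1$. For large
$\theta$, no gradient-only method has error at most $C'\tilde q^{\,k}$ after $k$
evaluations, for all $k$ and all these games, with $C'$ independent of the
dimension. A closer initial point does not help, since the vectors $b_j$ in
Lemma~\ref{lem:sim} can be multiplied by any positive constant.
\end{remark}

The exponential gap does not require high accuracy or a badly conditioned
Hessian.

\begin{corollary}\label{cor:exp}
Let $\delta$ be smaller than a suitable absolute constant, and let
$\theta\ge\delta^{-6}$. On $\cC(q)$, SGA has error less than $1/4$ after
$\lceil3/\delta^2\rceil$ steps. Every gradient-only method with at most
$c\,\delta^{-2/3}e^{\pi^2/(4\delta)}$ evaluations has error at least $1/4$, with
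probability at least $7/8$, on some game in $\cC(q)$ with
$\|H\|\,\|H^{-1}\|\le2/\delta$.
\end{corollary}

\begin{proof}
The first claim follows from $q\le e^{-\delta^2/2}$. Let
$\delta_1^2=\delta^2+3\delta^3$, so that $1/\delta_1\ge1/\delta-3/2$. Since
$h\le\delta^3$, on $L_{\delta_1}$ we have
$\varphi_h^2\le(1+\sqrt2h)^2-\delta_1^2<q^2$. For a sufficiently small fixed
$p>0$, the games \eqref{family} with $z\in L_{\delta_1}$ therefore belong to
$\cC(q)$, and their singular values lie in $[\delta/\sqrt2,\sqrt2]$. By
\eqref{respoly} and \eqref{bw},
\[
\Delta_k\ge\exp\big(-(k+1)G_{L_{\delta_1}}(-p)\big).
\]
For small $p$, Theorem~\ref{thm:green} gives
$G_{L_{\delta_1}}(-p)\le C\delta^{2/3}e^{-\pi^2/(4\delta)}$. Thus
$\Delta_k\ge1/2$ in the stated range, and Lemma~\ref{lem:sim}(a) applies.
\end{proof}

\section{Complexity analysis in the two-step case}\label{sec:two}

We now allow the error of SGA to grow for one step. We first record what two-step
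termination implies for a stable game.

\begin{lemma}\label{lem:nil}
Let $h\le1$. For every game in $\cT_\st$, the numerical ranges of $H$ and
$H^{-1}$ lie in $\Sigma=\{0\le s\le6/h,\ |a|\le13\}$.
\end{lemma}

\begin{proof}
With $W=hI-A$, the equation $(I-WH)^2=0$ gives
\[
HWH-2H+W^{-1}=0,\qquad H^{-1}=2W-WHW .
\]
Let $B=A^TA$ and $Y=hS+B-I$. The symmetric part of the first identity is
\[
hS^2-hB+SB+BS-2S+h(h^2I+B)^{-1}=0,
\]
which is equivalent to
\[
Y^2=(B-I)^2+h^2B-h^2(h^2I+B)^{-1}.
\]
An eigenspace of $Y^2$ is therefore invariant under $Y$ and $A$, and hence under
$S$. On this space, $T=-Y-hA+AS$ is nilpotent, so $0=\tr Y\ge\tr(B-I)$. Thus $B$
has an eigenvalue $v\le1$ there, and the eigenvalue of $Y^2$ is at most
$(1-v)^2+h^2v\le1$. It follows that $hS+B\preceq2I$. Consequently $\|S\|\le2/h$
and $\|A\|\le\sqrt2$, which proves the claim for $H$.

By the second identity, the antisymmetric part of $H^{-1}$ is
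$-2A-h^2A+h(AS+SA)-A^3$, of norm at most $9\sqrt2<13$. Its symmetric part is
$2hI-h^2S-2hB-ASA\preceq(6/h)I$. This part also equals $H^{-1}SH^{-T}$, so it is
positive semidefinite.
\end{proof}

\begin{theorem}\label{thm:two}
Let $\theta\ge400$. SGA solves every game in $\cT_\st$ in two steps, whereas
\[
k_\eps(\cT_\st)\ge\frac{\sqrt\theta}6\log\frac1{2\eps}-1\quad(0<\eps<1/2),
\qquad \cost(\cT_\st)\le C\sqrt\theta .
\]
The lower bound holds on strongly monotone games. If also
$\theta\ge100(k+1)^2$, then every deterministic gradient-only method with $k$
evaluations has error greater than $1/2$ on such a game with $m=n\le2k+3$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Consider the games
\[
H=\begin{pmatrix}p/h&2\alpha\\0&(2-p-2\alpha^2)/h\end{pmatrix},\qquad
b=\begin{pmatrix}1\\0\end{pmatrix},\qquad
\frac8\theta\le p\le1,\quad 0\le\alpha\le\frac12 .
\]
Their diagonal entries are positive, and
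\[
\tr\big((hI-A)H\big)=2,\qquad
\det\big((hI-A)H\big)=(1+\theta\alpha^2)\,p\,(2-p-2\alpha^2).
\]
The determinant is at most one for $\alpha=0$ and at least one for $\alpha=1/2$.
Let $\mathcal F$ consist of the games for which it equals one. This family is
compact and contains a game for every $p\in[8/\theta,1]$. By the Cayley--Hamilton
theorem, $T^2=0$ on $\mathcal F$. Moreover,
$\det S=(h^2+\alpha^2)^{-1}-\alpha^2>0$, so these games are strongly monotone.

The line $y=0$ contains $b$ and is invariant under $H$ and $\Pi$. Hence
$\mathcal V_k$ consists of the vectors $(r(p),0)$ with $\deg r\le k$, and
$D=k+1$. As $w_*=(h/p,0)$, the relative error is $|1-p\,r(p)/h|$. By \eqref{bw}
and \eqref{interval},
\[
\Delta_k\ge\exp\big(-2(k+1)\artanh\sqrt{8/\theta}\big)
\ge e^{-6(k+1)/\sqrt\theta}.
\]
Both lower bounds now follow from Lemma~\ref{lem:sim}, since $e^{-0.6}>1/2$.

\emph{Upper bound.} Let $K=\{z\ne0:\ z\in\Sigma,\ 1/z\in\Sigma\}$. By
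Lemma~\ref{lem:nil}, the norms of $H$ and $H^{-1}$ are bounded in terms of $h$,
and
\[
\sigma_{\min}(zI-H)\ge\max\big\{\dist(z,\Sigma),\
|z|\,\sigma_{\min}(H)\dist(1/z,\Sigma)\big\}\qquad(z\neq0).
\]
Near $z=0$ we use $\sigma_{\min}(zI-H)\ge\sigma_{\min}(H)-|z|$. Thus
Lemma~\ref{lem:upper} applies, and by \eqref{fekete} it suffices to prove
$G_K(0)\ge ch$.

Put $\Lambda=6/h$. By \eqref{interval},
$G_{[0,\Lambda]}\le\arcosh(1+26/\Lambda)$ on $\Sigma$. Hence
\[
G_K(-52)\ge\arcosh(1+104/\Lambda)-\arcosh(1+26/\Lambda)\ge c\sqrt h .
\]
Harnack's inequality in the left half-plane gives $G_K\ge c\sqrt h$ on the disc
$|z+1|\le1/2$. Let $\Gamma$ be the Green function of the complement of $K$ in the
Riemann sphere, with pole at $-1$. Since $[1/2,2]\subset K$, we have
$\Gamma\le C$ on the boundary of that disc. The maximum principle gives
$G_K\ge c\sqrt h\,\Gamma$ outside the disc. The map $z\mapsto1/z$ preserves $K$
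and fixes $-1$. Together with the symmetry of Green functions, this gives
$\Gamma(0)=\Gamma(\infty)=G_K(-1)$. Therefore
$G_K(0)\ge c\sqrt h\,G_K(-1)\ge ch$.
\end{proof}

Since $m+n+1$ evaluations determine a quadratic game, the last assertion of
Theorem~\ref{thm:two} has the best possible order in the dimension. Without
stability, the same order occurs for a fixed value of $\theta$. The reason is
that the spectrum can then surround the origin, the obstruction familiar from
\cite{NRT,Chen}, while SGA still converges quickly.

\begin{theorem}\label{thm:circle}
Let $\theta\ge400$. Then $k_\eps(\cT)=\infty$ for $\eps<1/10$. Every
deterministic gradient-only method with $k$ evaluations has error at least $1/5$
on some game in $\cT$ with $m=n\le5k+7$.
\end{theorem}

\begin{proof}
For $s\in[-1,1]$ and $e_2=(0,1)^T$, let
\[
Z=\begin{pmatrix}2s&1\\-1&0\end{pmatrix},\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
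H=\begin{pmatrix}hI&Z\\Z&hI\end{pmatrix},\qquad
b=\begin{pmatrix}e_2\\e_2\end{pmatrix}.
\]
The Hessian is orthogonally similar to the direct sum of $hI\pm Z$. The
corresponding blocks of $T$ are
\[
(I+JZ)-h^2I\mp h(Z-J),\qquad I+JZ=\begin{pmatrix}0&0\\-2s&0\end{pmatrix}.
\]
The first term has square zero and norm at most $2$. The remaining terms have
norm at most $2h+h^2$. As $h\le1/20$, we obtain $\|T^2\|\le9h<1/2$.

The equilibrium is $(x_*,x_*)$ with $x_*=(hI+Z)^{-1}e_2$. Since
$\sigma_{\min}(Z)\ge\sqrt2-1$, we have $\|x_*\|\le3$. An element of
$\mathcal V_k$ has the form $(r_1(Z)e_2,r_2(Z)e_2)$ with $\deg r_i\le k$, so
$D\le2k+2$. With $r=(r_1+r_2)/2$, its relative error is at least
$\|r(Z)e_2-x_*\|/3$.

Let $|\zeta|=1$ and $s=\re\zeta$. The row $(\zeta,1)$ is a left eigenvector of
$Z$ with eigenvalue $\zeta$. Multiplying by it, we see that the relative error is
at least
\[
\frac{|r(\zeta)-(h+\zeta)^{-1}|}{3\sqrt2}\ge\frac{|1-(h+\zeta)r(\zeta)|}5 .
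\]
The polynomial in the last numerator equals one at $-h$, so its maximum modulus
on the unit circle is at least one. Thus $\Delta_k\ge1/5$ for every $k$, and
Lemma~\ref{lem:sim} completes the proof.
\end{proof}

\begin{remark}
It matters that only $F=(\partial_xf,\partial_yg)$ is evaluated. We have
$A(u,v)=\frac12((M-N^T)v,(N-M^T)u)$, and both components are differences of
partial gradients of $f-g$. If the cross gradients $\partial_yf$ and
$\partial_xg$ are also available, an SGA step on a quadratic game can therefore
be reproduced with a fixed number of evaluations.
\end{remark}

\section{Conclusions}

The cost of replacing the mixed derivatives in SGA by values of the game gradient
was determined for quadratic games with a large ratio $\theta=\tau/\eta$. Under
the stability and contraction hypotheses of the LRSGA convergence theorem, the
cost per step is of order $\log\theta$. Without stability it is exponential in
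$(1-q^2)^{-1/2}$. For stable games with two-step termination, the total cost is
of order $\sqrt\theta\log(1/\eps)$. These losses apply to all gradient-only
methods, so no change of the secant update removes them. A variant of LRSGA that
matches SGA on these classes must receive additional information, such as
accurate initial matrices or cross gradients.

\section{Future Work}

Our upper bounds are proved only for quadratic games and at high accuracy, and
the leading constant for $\cC_\st(q)$ remains open. The stable hard games have
$\tau\|S\|$ of order $\theta$. They lie outside the sufficient range
$\tau<2/\|S\|$ of \cite[Lemma~4.14]{VFCB}, for which we claim no lower bound.
Finally, the examples of Section~\ref{sec:two} have dimension $O(k)$ for
deterministic methods and $O(k^2)$ for randomized ones. We do not know whether
randomization reduces the number of evaluations in a given dimension.

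\end{document}
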